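\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\bf Schr\"odinger Bridge Time Series Generator with Sample Reuse: First-Order Convergence and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove first-order error bounds for the Schr\"odinger Bridge Time Series (SBTS) generator with $N$ dates in $\R^d$, Euler step $h$, bandwidth $H$, mixing probability $\epsilon$, and one ensemble of $M$ paths that is reused at every step. The expected total variation error is at most a constant times $\epsilon+h+H^2+(MH^{(N-1)d}h^{d/2})^{-1/2}$. The constant does not depend on $\epsilon$, the value $\epsilon=0$ is allowed, and the target density may vanish. With Nadaraya--Watson weights the target may also have polynomial tails. Balancing the terms gives the minimax rate $M^{-2/(Nd+4)}$ with no logarithmic loss. Under the assumptions of Sheng, Song and Sun, we also raise their half-order Wasserstein rate for fixed $\epsilon$ to first order, and reduce their constant from $\exp(C\epsilon^{-4})$ to $C\epsilon^{-3}$. The proofs condition on the endpoint of each interval, which turns the Euler error into the error of a trapezoidal rule.

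\medskip
\noindent{\bf Keywords:} time series generation, Schr\"odinger bridge, Euler--Maruyama scheme, sample reuse, minimax rate
\end{abstract}

\section{Introduction}
A generator of synthetic time series has to reproduce the joint law $\mu$ of observations at $N$ dates from finitely many recorded paths. The SBTS method of Hamdouche, Henry-Labord\`ere and Pham \cite{HHP} does this without training. It simulates
\[
\mathrm{d}X_t=\alpha(t,X_t;X_1,\dots,X_{\lfloor t\rfloor})\dd t+\mathrm{d}W_t,\qquad X_0=0,
\]
by the Euler scheme with step $h$, and it estimates the drift from $M$ paths with a kernel of bandwidth $H$.

Two features make the scheme hard to analyze. The drift is a ratio whose denominator can be arbitrarily small, and the numerical state depends on the same data as the drift. Sheng, Song and Sun \cite[Theorem 4.3]{SSS} obtained a bound that includes all sources of error. They mix $\mu$ with the Brownian law with probability $\epsilon$, take $H\asymp h^{1/2}$ and up to $M\asymp h^{-Nd-2}$ paths, and bound the squared Wasserstein error by $C_\epsilon h+C\epsilon$. Their constant $C_\epsilon$ is of size $\exp(C\epsilon^{-4})$, and the target must have lighter tails than Brownian motion. Their proof needs new data at each Euler step \cite[Remark 4.2]{SSS}. Their experiments reuse the data and show an order close to one, and they leave a sharper analysis as future work.

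The closest subsequent work is that of Sun \cite{Sun}, who allows sample reuse in the static case $N=1$. Write $\sigma=(Mh^{d/2})^{-1/2}$. Up to a factor $\log M$, Sun bounds the squared Wasserstein distance to the mixed target by $C_\epsilon(h^2+\sigma)$, with a Gronwall factor $e^{C/\epsilon}$ in $C_\epsilon$. The corresponding bound for the original target is $C(\epsilon+\sqrt h+\sigma/\epsilon)$, which gives the rate $M^{-1/(d+4)}$. Also for $N=1$, Wang and Zhang \cite{WZ} prove a total variation bound of order $h|\log h|$ for a known $C^4$ density ratio that is bounded away from zero. Kaneko and Nakano \cite{KN} treat vanishing densities through Fisher information and mixing. Li and Yan \cite{LY} obtain first order, up to logarithms, for early-stopped denoising diffusions. On the statistical side, Mazhar and Pham \cite{MP} study the SBTS drift estimator under bounded support and a density floor, and Bocchi \cite{Boc} considers other reference processes. Minimax total variation rates for static diffusion models with kernel scores are studied in \cite{ZYLL,DKXZ,YY}.

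We avoid stability estimates for the SDE and bound the density of the Euler scheme from below at each point. The starting inequality is the variational lower bound for diffusion models \cite{SD}. In continuous time and with the exact drift, it becomes a pointwise likelihood identity of the kind given in \cite{KBV}. Our main observation is that the gap between the two is a quadrature error of order $h$, which can be controlled without any lower bound on the density. The statistical error enters the same inequality additively.

This paper makes the following contributions. Here $\sigma=(MH^{(N-1)d}h^{d/2})^{-1/2}$ and $\Lambda=\log(2M/h)$.
\begin{itemize}
\item With one reused sample, the total variation error is at most $C(\epsilon+h+H^2+\sigma)$, uniformly in $\epsilon\in[0,1)$ (Theorem \ref{thm:tv}). The hypothesis on the target is an integral condition, which covers the GARCH models tested in \cite{SSS}. For sub-Gaussian targets, the squared Wasserstein error is at most $C\epsilon+C\Lambda(h+H^2+\sigma)$. Already for $N=1$, this doubles the exponents of $h$ and $M$ in the uniform bound of \cite{Sun}.
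\item Under the assumptions of \cite{SSS}, the squared Wasserstein distance to the mixed target is at most $C\epsilon^{-3}(h^2+H^4+\Lambda\sigma^2)$ (Theorem \ref{thm:w2}). This holds with one reused sample, and also for the scheme analyzed in \cite{SSS}.
\item The total variation bound is sharp in $h$ and minimax optimal in $M$. Without regularization, first order can fail in the Wasserstein distance.
\end{itemize}

Section 2 fixes the notation, and Section 3 describes the scheme and the assumptions. Section 4 proves the error estimates. Section 5 gives the lower bounds, and Section 6 concludes.

\section{Preliminaries and notations}
\subsection{Notations}
The dates are $1,\dots,N$, and $D=Nd$. A law and its density share one symbol, and $\mu_n$ is the law of the first $n$ observations. A history is written $\bx=(x_1,\dots,x_n)$, with $x_0=0$. For $n=0$, integrals over $\bx$ are omitted. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau I_d)$, and put
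\[
\gamma_n(\bx)=\prod_{j=1}^n\varphi_1(x_j-x_{j-1}),\qquad \mu_n^\epsilon=(1-\epsilon)\mu_n+\epsilon\gamma_n,\qquad f_n=\frac{\mu_n}{\gamma_n},\qquad f_n^\epsilon=\frac{\mu^\epsilon_n}{\gamma_n}.
\]
We write $\mu^\epsilon=\mu_N^\epsilon$ and $\br x=(1+|x|^2)^{1/2}$. The letters $\xi,\eta$ denote standard Gaussian vectors in $\R^d$.

The quadratic Wasserstein distance is $\W_2$, and $\|\nu-\nu'\|_{L^1}$ is twice the total variation distance. A coupling that leaves the common mass in place gives
\begin{equation}\label{eq:coup}
\W_2^2(\nu,\nu')\le2\int|x|^2|\nu-\nu'|\dd x.
\end{equation}
In particular $\W_2^2(\mu^\epsilon,\mu)\le C\epsilon$ when $\mu$ has a second moment.

For a nonnegative $g\in W^{2,1}_{\rm loc}$, define
\[
\J[g]=g+\frac{|\nabla g|^2}{g}+|\nabla^2g|,\qquad 0/0:=0 .
\]
Then $|\nabla g|\le\J[g]$. By the Cauchy--Schwarz inequality, $\J$ is sublinear: $\J[\int g_v\dd v]\le\int\J[g_v]\dd v$. We also use the classical inequality
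\begin{equation}\label{eq:gl}
|\nabla g|^2\le2Lg\qquad\text{if $g\ge0$ and $\nabla g$ is $L$-Lipschitz},
\end{equation}
which follows from $0\le g(x-\nabla g(x)/L)\le g(x)-|\nabla g(x)|^2/(2L)$.

Constants $c,C>0$ may depend on $d$, $N$, the kernel and the constants in the assumptions. They never depend on $\epsilon,h,H$ or $M$.

\subsection{Schr\"odinger bridge for time series}
The SBTS problem asks for the path law closest in relative entropy to Wiener measure among those whose values at the $N$ dates have law $\mu$. Its solution \cite{HHP} has density $f_N(X_1,\dots,X_N)$ with respect to Wiener measure. At time $n+1-s$, with $0<s\le1$, state $x$ and history $\bx$, its drift is
\[
\nabla_x\log\int\frac{\varphi_s(z-x)}{\gamma_{n+1}(\bx,z)}\,\mu_{n+1}(\bx,z)\dd z .
\]
Replacing $\mu$ by $\mu^\epsilon$ gives the regularized bridge of \cite{SSS}.

\section{Kernel estimation of the drift and the Euler scheme}
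Let $K$ be an even probability density on $\R^d$, and put $K_H(x)=H^{-d}K(x/H)$ for $0<H\le1$. Let $X^1,\dots,X^M$ be independent with law $\mu$. For $\vartheta\in\{0,1\}$ and $0\le n<N$, define
\begin{align*}
\omega(\bx;\bx',z)&=\Big(\frac{\gamma_{n+1}(\bx,z)}{\gamma_{n+1}(\bx',z)}\Big)^{\vartheta}\prod_{j=1}^nK_H(x_j-x_j'),\\
\hat\rho(\bx,\mathrm{d}z)&=\frac{1-\epsilon}{M}\sum_{i=1}^M\omega(\bx;X^i_{1:n},X^i_{n+1})\,\delta_{X^i_{n+1}}(\mathrm{d}z)+\epsilon\gamma_{n+1}(\bx,z)\dd z,\\
\hat u_s(x;\bx)&=\int\frac{\varphi_s(z-x)}{\gamma_{n+1}(\bx,z)}\,\hat\rho(\bx,\mathrm{d}z).
\end{align*}
The choice $\vartheta=1$ gives the weights of \cite[Section 3]{SSS}. The choice $\vartheta=0$ gives the Nadaraya--Watson weights used in \cite[Section 6]{SSS}.

Let $h=1/m$ with an integer $m\ge2$, and let $W$ be a Brownian motion independent of the data. The generator starts from $\hat X_0=0$ and sets
\begin{equation}\label{eq:euler}
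\hat X_{k+1}=\hat X_k+h\,\hat\alpha_{1-lh}(\hat X_k;\hat X_m,\dots,\hat X_{nm})+W_{(k+1)h}-W_{kh},\qquad k=nm+l,\quad 0\le l<m.
\end{equation}
We distinguish three ways of using the data.
\begin{itemize}
\item[(I)] One sample is used throughout, and $\hat\alpha_s=\nabla_x\hat u_s/\hat u_s$. We put $\hat\alpha_s=0$ if $\hat\rho(\bx,\cdot)=0$.
\item[(II)] Two independent samples, used throughout, define $\hat u'$ and $\hat u''$, and $\hat\alpha_s=\nabla_x\hat u'_s/\hat u''_s$. This is \cite[Algorithm 1]{SSS}.
\item[(III)] As in (II), but both samples are redrawn independently at each step. This is the setting of \cite[Theorem 4.3]{SSS}.
\end{itemize}
Let $\hat\nu$ be the law of $(\hat X_m,\dots,\hat X_{Nm})$ given the data. We bound its expected error. By convexity, our upper bounds also hold for the unconditional law $\E\hat\nu$ considered in \cite{SSS}. Throughout,
\[
\sigma=\big(MH^{(N-1)d}h^{d/2}\big)^{-1/2},\qquad \Lambda=\log(2M/h).
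\]

Each of our two theorems uses one of the following assumptions.

\begin{ass}[Integrated regularity]\label{ass:A}
The kernel is bounded and compactly supported. The density $\mu$ belongs to $W^{2,1}_{\rm loc}(\R^D)$ and $\int w\,\J[\mu]\le L$. Here $w(x)=\br x^{D+10}$ if $\vartheta=0$, and $w(x)=e^{\kappa|x|}$ for some $\kappa>0$ if $\vartheta=1$.
\end{ass}

\begin{ass}[Pointwise regularity]\label{ass:B}
We have $\vartheta=1$ and $\int(|v|^2K+\br vK^2)\dd v<\infty$. For $1\le n\le N$, the gradient $\nabla f_n$ is $L$-Lipschitz and $\mu_n(\bx)\le L\br\bx\gamma_n(\bx)^2$.
\end{ass}

\begin{rem}
Assumption \ref{ass:B} follows from Assumptions 3.2, 3.3 and 4.1 of \cite{SSS}. It makes each $f_n$ bounded and $\mu$ sub-Gaussian. By \eqref{eq:gl}, it implies the condition on $\mu$ in Assumption \ref{ass:A}.

The latter condition is much weaker. For $\vartheta=0$, it holds whenever $\mu$ has all moments and the first two derivatives of $\log\mu$ grow at most polynomially. This includes the GARCH models in \cite[Section 5]{SSS}. Those models are not sub-Gaussian, so they lie outside the assumptions of that paper.
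\end{rem}

\section{Error estimates}
We first work on one interval, where we bound the Euler density from below and estimate the resulting quadrature error. Next we control the bias and the fluctuation of the kernel estimator. Combining these estimates gives the total variation bound. Finally, for $\epsilon>0$, we make the density estimate two-sided and deduce first order in $\W_2$.

\subsection{Error estimate for the Euler scheme on one interval}\label{sec:one}
In this subsection the interval is $[0,1]$ and the starting point is the origin. We use the notation
\[
t=1-s,\qquad \tau=s/t,\qquad B=ty+\sqrt{ts}\,\xi .
\]
Thus $B$ has the law at time $t$ of the Brownian bridge from $0$ to $y$. For a vector field $\beta_s$, set
\[
\Phi^\beta(s,y)=\E\Big[\beta_s(B)\cdot\frac{y-B}{s}-\frac12|\beta_s(B)|^2\Big].
\]

\begin{lem}\label{lem:jensen}
Consider the Euler chain with drift $\beta_{1-lh}$ at step $l$, where the drifts are measurable with at most polynomial growth. Its density $\nu$ after $m$ steps satisfies
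\[
\log\frac{\nu(y)}{\varphi_1(y)}\ge h\sum_{j=1}^m\Phi^\beta(jh,y).
\]
\end{lem}
\begin{proof}
With respect to the Gaussian random walk, the chain has density
\[
\exp\sum_{l=0}^{m-1}\Big(\beta_{1-lh}(z_l)\cdot(z_{l+1}-z_l)-\frac h2|\beta_{1-lh}(z_l)|^2\Big).
\]
The ratio $\nu(y)/\varphi_1(y)$ is the mean of this density under the random walk conditioned on $z_m=y$. Under that law, the mean of $z_{l+1}-z_l$ given $z_l$ is $h(y-z_l)/(1-lh)$. Jensen's inequality gives the claim.
\end{proof}

Now let $\rho\ge0$ be a function in $W^{2,1}_{\rm loc}(\R^d)$ with
\[
Z=\int\rho>0,\qquad \I=\int\br z^{11}\J[\rho]\dd z<\infty.
\]
Put $F=\rho/\varphi_1$. The product rule gives $\varphi_1\J[F]\le C\br z^2\J[\rho]$. For $0<s<1$, define
\[
u_s=F*\varphi_s,\qquad b_s=\nabla\log u_s,\qquad \Phi=\Phi^b,\qquad \rho_\tau=\rho*\varphi_\tau.
\]
Completing the square shows that
\begin{equation}\label{eq:u}
u_s(x)=s^{-d/2}\int\exp\Big(\frac{2z\cdot x-t|z|^2-|x|^2}{2s}\Big)\rho(z)\dd z=\frac{\rho_\tau(x/t)}{t^d\varphi_t(x)} .
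\end{equation}
A \emph{monomial of order $r$} is a product $q=\prod_i(\partial^{a_i}u_s/u_s)$, where the $a_i$ are nonzero multi-indices and $\sum_i|a_i|=r$. We control monomials by the single quantity
\[
\lambda_s(x)=\frac{s}{u_s(x)}\,\E\Big[\br\eta^6\Big(\frac{|\nabla F|^2}{F}+|\nabla^2F|\Big)(x+\sqrt s\,\eta)\Big].
\]

\begin{lem}\label{lem:mono}
For $0\le j\le6$ and every monomial $q$ of order $2\le r\le6$,
\begin{align}
\E[\br\eta^jF(x+\sqrt s\,\eta)]&\le Cu_s(x)(1+\lambda_s(x))^{j/6},\label{eq:mom}\\
|q|&\le Cs^{-r/2}\min\{\lambda_s,\lambda_s^{r/6}\}.\label{eq:mono}
\end{align}
The constant depends only on $d$.
\end{lem}
\begin{proof}
Let $g(\eta)=F(x+\sqrt s\,\eta)^{1/2}$, which belongs to $W^{1,2}_{\rm loc}$. We use the Maurey--Pisier rotation \cite{Pis}. Let $\eta'$ be an independent copy of $\eta$, and put $\eta_\theta=\eta\sin\theta+\eta'\cos\theta$. Then $\eta_\theta$ and its derivative $\dot\eta_\theta$ are independent standard Gaussian vectors, and $|\eta|\le|\eta_\theta|+|\dot\eta_\theta|$. Hence
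\[
\E\big[\br\eta^6(g(\eta)-g(\eta'))^2\big]\le\frac\pi2\int_0^{\pi/2}\E\big[\br\eta^6|\nabla g(\eta_\theta)|^2|\dot\eta_\theta|^2\big]\dd\theta\le C\E\big[\br\eta^6|\nabla g(\eta)|^2\big]\le Cu_s\lambda_s.
\]
Since $g(\eta)^2\le2g(\eta')^2+2(g(\eta)-g(\eta'))^2$, we obtain \eqref{eq:mom} for $j=6$. H\"older's inequality gives the other values of $j$.

Differentiating the Gaussian kernel and using \eqref{eq:mom}, we find
\[
|\partial^au_s|/u_s\le Cs^{-|a|/2}(1+\lambda_s)^{|a|/6},\qquad |a|\le6.
\]
This proves \eqref{eq:mono} where $\lambda_s\ge1$. For $|a|\ge2$ we may instead put two derivatives on $F$, which gives $|\partial^au_s|/u_s\le Cs^{-|a|/2}\lambda_s$. By Cauchy--Schwarz, $|\nabla u_s|/u_s\le(\lambda_s/s)^{1/2}$. A monomial of order at least two has either a factor with $|a|\ge2$ or two factors with $|a|=1$. This proves \eqref{eq:mono} where $\lambda_s\le1$.
\end{proof}

The next lemma is the source of the first-order rate. On $\{\rho>0\}$, define
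\[
Q(y)=\log\frac{F(y)}Z-h\sum_{j=1}^{m-1}\Phi(jh,y).
\]

\begin{lem}\label{lem:quad}
{\rm(a)} We have $\int\rho\,|Q|\le Ch\,\I$, where $C$ depends only on $d$.

{\rm(b)} If $F$ is bounded, $F\ge\epsilon>0$ and $\nabla F$ is $L$-Lipschitz, then $\lambda_s\le Cs/\epsilon$ and $|Q(y)|\le C\br y^3h/\epsilon$.
\end{lem}
\begin{proof}
\textit{Step 1: The derivatives of $\Phi$.}
By \eqref{eq:u}, each monomial is a polynomial in $x$ and in the moments of an exponential tilt of the sub-Gaussian measure $e^{-t|z|^2/(2s)}\rho(z)\dd z$. It therefore grows at most polynomially in $x$, locally uniformly in $s\in(0,1)$. This justifies the following differentiations.

The vector $B$ has mean $(1-s)y$ and covariance $s(1-s)I_d$. Thus
\[
\frac{\mathrm d}{\mathrm ds}\E[g(s,B)]=\E[\mathcal Dg(s,B)],\qquad \mathcal D=\partial_s-y\cdot\nabla+(\tfrac12-s)\Delta .
\]
We have $(y-B)/s=y-\sqrt{t/s}\,\xi$. Gaussian integration by parts and the heat equation $\partial_su_s=\frac12\Delta u_s$ give
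\begin{equation}\label{eq:Phi}
\Phi(s,y)=\E\big[(y\cdot b_s-t\operatorname{div}b_s-\tfrac12|b_s|^2)(B)\big]=-\frac{\mathrm d}{\mathrm ds}\E[\log u_s(B)].
\end{equation}
A spatial derivative turns a monomial of order $r$ into a combination of monomials of order $r+1$. The derivative $\partial_s$ turns it into a combination of order $r+2$. Apply $\mathcal D$ twice to the integrand in \eqref{eq:Phi}. The only term of order one is $y\cdot b_s$, and its coefficient does not depend on $s$. Therefore $\partial_s^2\Phi$ is a finite combination, with coefficients polynomial in $s$, of terms
\begin{equation}\label{eq:terms}
y^a\,\E[q(B)],\qquad |a|=j\le3,\qquad q\text{ a monomial of order }r,\qquad 2\le r\le6-j .
\end{equation}

\textit{Step 2: Averaged bounds.}
Under $\rho(y)\dd y$, the pair $(y,B)$ is distributed as $(W_1,W_t)$ under Wiener measure weighted by $F(W_1)$. Write $W_1=W_t+\sqrt s\,\eta$ and condition on $W_t$. For $j,r$ as in \eqref{eq:terms}, we have $\min\{\lambda,\lambda^{r/6}\}(1+\lambda)^{j/6}\le2\lambda$. Lemma \ref{lem:mono} then yields
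\begin{align*}
\int\rho(y)\br y^j\,\E|q(B)|\dd y&\le Cs^{-r/2}\,\E\big[\br{W_t}^j(u_s\lambda_s)(W_t)\big]\\
&\le Cs^{1-r/2}\,\E\big[\br{W_t}^3\br\eta^6\J[F](W_1)\big]\le Cs^{1-r/2}\,\I .
\end{align*}
The last step uses $\E[\br{W_t}^3\br\eta^6\mid W_1]\le C\br{W_1}^9$. Using also $|y\cdot b_s|\le|y|^2+|b_s|^2$, we conclude that
\begin{equation}\label{eq:Phibd}
\int\rho\,|\Phi(s,\cdot)|\le C\I,\qquad\int\rho\,|\partial_s^2\Phi(s,\cdot)|\le C\I s^{-2}.
\end{equation}

\textit{Step 3: The integral of $\Phi$.}
Let $y$ be a Lebesgue point of $\rho$ with $\rho(y)>0$. Comparing Gaussian kernels gives
\[
2^{-d/2}e^{-|\xi|^2}\rho_{\tau/2}(y)\le\rho_\tau(y+\sqrt\tau\,\xi)\le2^{d/2}e^{|\xi|^2/2}\rho_{2\tau}(y).
\]
The middle term tends to $\rho(y)$ as $\tau\to0$, and $B/t=y+\sqrt\tau\,\xi$. By the last expression in \eqref{eq:u} and dominated convergence, $\E\log u_s(B)\to\log F(y)$ as $s\to0$.

As $s\to1$, we use the integral in \eqref{eq:u}. We have $2z\cdot B-t|z|^2\le|B|^2/t\le2|y|^2+2|\xi|^2$. It follows that $u_s(B)\to Z$, and that $\log(u_s(B)/Z)\le C(1+|y|^2+|\xi|^2)$ for $s\ge1/2$. Jensen's inequality bounds $-\log(u_s(B)/Z)$ in the same way, with a constant depending on $\rho$. Hence $\E\log u_s(B)\to\log Z$. By \eqref{eq:Phi},
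\[
\log\frac{F(y)}Z=\int_0^1\Phi(s,y)\dd s\qquad\text{for $\rho$-almost every }y.
\]

\textit{Step 4: Quadrature.}
The trapezoidal rule on $[h,1-h]$ now gives, with $y$ suppressed,
\begin{equation}\label{eq:trap}
|Q|\le\int_0^h|\Phi|\dd s+\int_{1-h}^1|\Phi|\dd s+\frac h2\big(|\Phi(h)|+|\Phi(1-h)|\big)+\frac{h^2}8\int_h^{1-h}|\partial_s^2\Phi|\dd s .
\end{equation}
Part (a) follows from \eqref{eq:Phibd}.

In part (b), the bound on $\lambda_s$ follows from \eqref{eq:gl} and $u_s\ge\epsilon$. Then \eqref{eq:mono} gives $|q|\le Cs^{1-r/2}/\epsilon$. Consequently $|\Phi|\le C\br y^2/\epsilon$ and $|\partial_s^2\Phi|\le C\br y^3/(\epsilon s^2)$. Inserting these bounds in \eqref{eq:trap} finishes the proof.
\end{proof}

\subsection{Error estimate for the kernel approximation}
Fix $0\le n<N$, and write $\mathbf K(v)=\prod_{j\le n}K(v_j)$ and $\Gamma_v=\gamma_{n+1}(\bx,z)/\gamma_{n+1}(\bx+v,z)$. The mean of $\hat\rho(\bx,\cdot)$ has density
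\[
\bar\rho(\bx,z)=(1-\epsilon)\int\mathbf K(v)\,\mu_{n+1}(\bx+Hv,z)\,\Gamma_{Hv}^\vartheta\dd v+\epsilon\gamma_{n+1}(\bx,z).
\]
A subscript $\tau$ denotes convolution with $\varphi_\tau$ in the last variable.

Let $\Pi$ be the product of the measure $\bar\rho(\bx,y)\dd\bx\dd y$, the law of $\xi$ and the law of the data. Let $\|\cdot\|_p$ be the norm of $L^p(\Pi)$. For $\tau>0$, put $Y=y+\sqrt\tau\,\xi$ and define the relative error
\[
R_\tau=\frac{|\hat\rho_\tau-\bar\rho_\tau|+\sqrt\tau\,|\nabla\hat\rho_\tau-\nabla\bar\rho_\tau|}{\bar\rho_\tau}(\bx,Y),
\]
where the gradients act on the last variable.

\begin{lem}\label{lem:kernel}
Under Assumption \ref{ass:A}, there are $H_0>0$ and $p\in(1,2)$ such that, for $H\le H_0$ and $\tau>0$,
\begin{gather}
\|\bar\rho-\mu^\epsilon_{n+1}\|_{L^1}\le CH^2,\qquad\iint\br{(\bx,z)}^{D+10}\J[\bar\rho]\dd\bx\dd z\le C,\label{eq:bias}\\
\|R_\tau\|_p\le C\sigma\Big(\frac{h(1+\tau)}{\tau}\Big)^{d/4}.\label{eq:R}
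\end{gather}
\end{lem}
\begin{proof}
By sublinearity, $\mu_{n+1}$ satisfies the integral condition of Assumption \ref{ass:A}. Let $v$ lie in the support of $\mathbf K$, and let $0\le a\le H$. The function $\log\Gamma_{av}$ is affine in $(\bx,z)$, with coefficients $O(H)$. Its first two derivatives in $a$ are $O(\br{(\bx,z)})$. When $\vartheta=1$ and $H_0$ is small, the weight $e^{\kappa|\cdot|}$ therefore dominates any fixed power of $\Gamma_{av}$ times any fixed polynomial.

Expand $a\mapsto\mu_{n+1}(\bx+av,z)\Gamma_{av}^\vartheta$ by Taylor's formula. The linear term is odd in $v$ and integrates to zero against $\mathbf K$. The second derivative is bounded in $L^1(\mathrm d\bx\dd z)$. This gives the first bound in \eqref{eq:bias}. The second follows from sublinearity and $\J[g\Gamma_{Hv}]\le C\Gamma_{Hv}\J[g]$.

For \eqref{eq:R}, choose $\theta$, $p$ and $k>1$ with
\[
\frac12<\theta<\frac{D+10}{2D+10},\qquad1<p<2\theta,\qquad\frac1p=\frac1{2\theta}+\frac1{2k}.
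\]
Let $V(\bx,z)=(1-\epsilon)\int\mathbf K(v)\mu_{n+1}(\bx+Hv,z)\Gamma_{Hv}^{2\vartheta}\dd v$. The data are independent, $K$ is bounded, and $\varphi_\tau^2+\tau|\nabla\varphi_\tau|^2\le C\tau^{-d/2}\varphi_\tau$. Averaging over the data alone therefore gives
\begin{equation}\label{eq:var}
\E_{\rm data}R_\tau^2\le\frac{C}{MH^{nd}\tau^{d/2}}\cdot\frac{V_\tau}{\bar\rho_\tau}(\bx,Y)\cdot\frac1{\bar\rho_\tau(\bx,Y)} .
\end{equation}
Under $\Pi$, the middle factor is the conditional mean of $(V/\bar\rho)(\bx,y)$ given $(\bx,Y)$. In turn, $V/\bar\rho$ is the integral of $\Gamma_{Hv}^\vartheta$ against a sub-probability measure in $v$. Two applications of Jensen's inequality give
\[
\|V_\tau/\bar\rho_\tau\|_k^k\le\iiint\mathbf K(v)\,\mu_{n+1}(\bx+Hv,z)\,\Gamma_{Hv}^{(k+1)\vartheta}\dd v\dd\bx\dd z\le C .
\]
For the last factor, put $\tilde w=\br{(\bx,z/\sqrt{1+\tau})}^{D+10}$. By \eqref{eq:bias}, $\iint\bar\rho_\tau\tilde w\le C$. Since $(D+10)(1-\theta)/\theta>D$,
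\[
\|\bar\rho_\tau^{-1/2}\|_{2\theta}^{2\theta}=\iint\bar\rho_\tau^{1-\theta}\le\Big(\iint\bar\rho_\tau\tilde w\Big)^{1-\theta}\Big(\iint\tilde w^{-(1-\theta)/\theta}\Big)^\theta\le C(1+\tau)^{d\theta/2}.
\]
As $p<2$, \eqref{eq:var} and H\"older's inequality give $\|R_\tau\|_p\le C(MH^{nd})^{-1/2}((1+\tau)/\tau)^{d/4}$. This implies \eqref{eq:R}.
\end{proof}

We also need a tail bound for the output.

\begin{lem}\label{lem:tail}
Suppose that $\int e^{\kappa'|x|^2}\mu\le L'$ for some $\kappa',L'>0$. Then, in mode {\rm(I)}, $\E\int e^{c|x|^2}\hat\nu\le CM/h$.
\end{lem}
\begin{proof}
The drift has the form $\sum_ic_i(X^i_{n+1}-x)/s$ with $c_i\ge0$ and $\sum_i c_i\le1$. Since $h\le s$, the point $\hat X_k+h\hat\alpha$ is a convex combination of $\hat X_k$ and data points.

Let $a_k=\kappa'/(1+2\kappa'kh)$. A Gaussian integral gives $\E e^{a_{k+1}|x+\sqrt h\xi|^2}=(a_k/a_{k+1})^{d/2}e^{a_k|x|^2}$. Thus $v_k=\E e^{a_k|\hat X_k|^2}$ satisfies
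\[
v_{k+1}\le(a_k/a_{k+1})^{d/2}(v_k+ML').
\]
Hence $v_k\le(1+2\kappa'N)^{d/2}(1+NmML')$ for $k\le Nm$. Convexity of the exponential gives the claim with $c=a_{Nm}/N$.
\end{proof}

\subsection{Convergence analysis uniform in the regularization}

\begin{thm}\label{thm:tv}
Let Assumption \ref{ass:A} hold, and run \eqref{eq:euler} in mode {\rm(I)}. For all $\epsilon\in[0,1)$, $m\ge2$, $M\ge1$ and $0<H\le H_0$,
\begin{equation}\label{eq:tv}
\E\|\hat\nu-\mu^\epsilon\|_{L^1}\le C(h+H^2+\sigma),\qquad\E\|\hat\nu-\mu\|_{L^1}\le2\epsilon+C(h+H^2+\sigma).
\end{equation}
If $\mu$ also satisfies the hypothesis of Lemma \ref{lem:tail}, then
\begin{equation}\label{eq:w2u}
\E\W_2^2(\hat\nu,\mu)\le C\epsilon+C\Lambda(h+H^2+\sigma).
\end{equation}
In particular, the choice $h\asymp H^2\asymp M^{-2/(D+4)}$, $0\le\epsilon\le h$, gives $\E\|\hat\nu-\mu\|_{L^1}\le CM^{-2/(D+4)}$.
\end{thm}

\begin{proof}
Fix $n$. Let $\hat\nu(y|\bx)$ be the density of $\hat X_{(n+1)m}$ given the history and the data. Let $Z(\bx)$ and $\hat Z(\bx)$ be the masses of $\bar\rho(\bx,\cdot)$ and $\hat\rho(\bx,\cdot)$. In the first three steps we prove that
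\begin{equation}\label{eq:cond}
\E\iint\big|Z(\bx)\hat\nu(y|\bx)-\bar\rho(\bx,y)\big|\dd\bx\dd y\le C(h+\sigma).
\end{equation}
By \eqref{eq:bias}, the measure $\Pi$ has mass at most $C$.

\medskip\noindent
\textit{Step 1: A set on which the estimator is not too small.} Let
\[
G=\{\hat\rho_{h/2}(\bx,y)\ge\tfrac12\bar\rho(\bx,y)\}\cap\{\hat Z(\bx)\ge\tfrac12Z(\bx)\}.
\]
This set does not depend on $\xi$. Lemma \ref{lem:kernel} gives
\[
\E\|\hat\rho_{h/2}-\bar\rho\|_{L^1}\le\|R_{h/2}\|_1+Ch\|\nabla^2\bar\rho\|_{L^1}\le C(\sigma+h).
\]
The left side also bounds $\E\int|\hat Z-Z|\dd\bx$. On the set where the first condition fails, $\bar\rho\le2|\hat\rho_{h/2}-\bar\rho|$. On the set where the second fails, $Z\le2|\hat Z-Z|$. Hence $\Pi(G^c)\le C(h+\sigma)$.

\medskip\noindent
\textit{Step 2: Decomposition of the error.}
Translate $x_n$ to the origin and apply Section \ref{sec:one} to $\rho=\bar\rho(\bx,\cdot)$. This is possible for almost every $\bx$ with $Z(\bx)>0$. Since $D+10\ge11$, Lemma \ref{lem:quad}(a) and \eqref{eq:bias} give $\|Q\|_1\le Ch$.

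For $0<s<1$, $\tau=s/t$ and $Y=y+\sqrt\tau\,\xi$, define on $G$
\[
\bar g=-\sqrt\tau\,\nabla\log\bar\rho_\tau(\bx,Y),\qquad\hat g=-\sqrt\tau\,\nabla\log\hat\rho_\tau(\bx,Y).
\]
Up to a factor independent of $x$, formula \eqref{eq:u} also holds for $\hat u_s$ and $\hat\rho$. In the translated coordinates it gives
\[
b_s(B)=\frac Bt-\frac{\bar g}{\sqrt{ts}},\qquad\hat\alpha_s(B)=\frac Bt-\frac{\hat g}{\sqrt{ts}},\qquad\text{while}\quad\frac{y-B}s=\frac Bt-\frac\xi{\sqrt{ts}} .
\]
It follows that
\[
h|\Phi^{\hat\alpha}(s,y)-\Phi(s,y)|\le T_s:=\frac h{2ts}\,\E_\xi\big||\xi-\hat g|^2-|\xi-\bar g|^2\big|.
\]
For the first Euler step, $h|\Phi^{\hat\alpha}(1,y)|\le T_1:=h(|y-x_n|^2+|\hat\alpha_1(x_n)|^2)$. By Lemma \ref{lem:jensen} and the definition of $Q$, on $G$ we have
\[
Z\hat\nu(y|\bx)\ge\bar\rho(\bx,y)\exp\Big(-|Q|-\sum_{j=1}^mT_{jh}\Big).
\]
The two functions of $y$ in \eqref{eq:cond} have equal mass, and $1-e^{-a}\le a$. The left side of \eqref{eq:cond} is therefore at most
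\begin{equation}\label{eq:dec}
2\Pi(G^c)+2\|Q\|_1+2\sum_{j=1}^m\|\mathbf 1_GT_{jh}\|_1 .
\end{equation}
The estimated drift is evaluated here only along Brownian bridges that are independent of the data. For this reason sample reuse causes no difficulty.

\medskip\noindent
\textit{Step 3: The statistical terms.}
The vector $\hat\alpha_1(x_n)$ is the mean of $z-x_n$ under $\hat\rho/\hat Z$. On $G$, its squared norm is at most $2Z^{-1}\int|z-x_n|^2\hat\rho(\bx,\mathrm dz)$. Thus $\|\mathbf 1_GT_1\|_1\le Ch$.

Now let $h\le s\le1-h$, so that $\tau\ge h$. The identity
\[
\hat g-\bar g=-\sqrt\tau\,\frac{\nabla\hat\rho_\tau-\nabla\bar\rho_\tau}{\bar\rho_\tau}-\hat g\,\frac{\hat\rho_\tau-\bar\rho_\tau}{\bar\rho_\tau}
\]
gives $|\hat g-\bar g|\le R_\tau(1+|\hat g|)$. Consequently
\begin{equation}\label{eq:lin}
\big||\xi-\hat g|^2-|\xi-\bar g|^2\big|\le CR_\tau\big(1+|\xi|^2+|\bar g|^2+|\hat g|^2\big).
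\end{equation}
Under $\Pi$, the vector $\bar g$ is the conditional mean of $\xi$ given $(\bx,Y)$. All its moments are therefore bounded.

The vector $\hat g$ is the mean of $(Y-z)/\sqrt\tau$ under the probability measure proportional to $\varphi_\tau(Y-z)\hat\rho(\bx,\mathrm dz)$. Jensen's inequality gives
\[
e^{|\hat g|^2/4}\le2^{d/2}\,\hat\rho_{2\tau}(\bx,Y)/\hat\rho_\tau(\bx,Y).
\]
Since $\tau\ge h$, we have $\varphi_\tau(Y-z)\ge(h/2\tau)^{d/2}e^{-|\xi|^2}\varphi_{h/2}(y-z)$. On $G$ this yields
\[
|\hat g|^2\le C\Big(1+\log\frac\tau h+|\xi|^2+\log_+\frac{\hat\rho_{2\tau}(\bx,Y)}{\bar\rho(\bx,y)}\Big).
\]
The last ratio has $\Pi$-integral at most $\iint\bar\rho_{3\tau}\le C$, so all moments of its $\log_+$ are bounded.

Apply H\"older's inequality to \eqref{eq:lin}, with the exponent $p$ of \eqref{eq:R}. Since $\tau/(1+\tau)=s$,
\[
\|\mathbf 1_GT_s\|_1\le C\sigma\,\frac h{ts}\Big(\frac hs\Big)^{d/4}\Big(1+\log\frac\tau h\Big).
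\]
The grid points with $s\le1/2$ contribute at most $C\sigma\sum_{j\ge1}j^{-1-d/4}(1+\log j)$. Those with $s>1/2$ contribute at most $C\sigma h^{d/4}(1+|\log h|)^2$. Both quantities are bounded by $C\sigma$. With \eqref{eq:dec}, this proves \eqref{eq:cond}.

\medskip\noindent
\textit{Step 4: Summation over the dates.}
Let $\hat\nu_n$ be the marginal of $\hat\nu$ on the first $n$ dates. We have $\|Z-\mu_n^\epsilon\|_{L^1}\le\|\bar\rho-\mu_{n+1}^\epsilon\|_{L^1}$. The triangle inequality gives
\[
\|\hat\nu_{n+1}-\mu^\epsilon_{n+1}\|_{L^1}\le\|\hat\nu_n-\mu_n^\epsilon\|_{L^1}+\|Z\hat\nu(\cdot|\cdot)-\bar\rho\|_{L^1}+2\|\bar\rho-\mu^\epsilon_{n+1}\|_{L^1}.
\]
Summing over $n$ and using \eqref{eq:cond} and \eqref{eq:bias} proves \eqref{eq:tv}.

For \eqref{eq:w2u}, apply \eqref{eq:coup} to $\hat\nu$ and $\mu^\epsilon$, and split the integral at $|x|^2=C_1\Lambda$. The inner part is bounded by \eqref{eq:tv}. For large $C_1$, Lemma \ref{lem:tail} and the sub-Gaussian tail of $\mu^\epsilon$ bound the expected outer part by $Ch$. Finally, $\W_2^2(\mu^\epsilon,\mu)\le C\epsilon$.
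\end{proof}

\begin{rem}
For $N=1$ and the exact drift, Lemmas \ref{lem:jensen} and \ref{lem:quad}(a) give a total variation error of at most $C_dh\int\br z^{11}\J[\mu]$. Compared with \cite[Theorem 3.3]{WZ}, this removes the logarithm, the positive lower bound and two derivatives. Unlike that result, it does not track the dependence on $d$.
\end{rem}

\subsection{First-order convergence in the Wasserstein distance}
We use the following result of Liu \cite{Liu}. If a probability measure $\nu$ on $\R^D$ satisfies the Poincar\'e inequality $\operatorname{Var}_\nu(g)\le C_P\int|\nabla g|^2\dd\nu$, then every probability measure $g\nu$ satisfies
\begin{equation}\label{eq:liu}
\W_2^2(g\nu,\nu)\le2C_P\operatorname{Var}_\nu(g).
\end{equation}

\begin{thm}\label{thm:w2}
Let Assumption \ref{ass:B} hold. There are $c_0,C_1,C>0$ with the following property. If $0<\epsilon<1$ and $h+H^2+\sigma\le c_0\epsilon$, then in modes {\rm(I)} and {\rm(III)}
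\[
\E\W_2^2(\hat\nu,\mu^\epsilon)\le C\,\frac{h^2+H^4+\Lambda\sigma^2}{\epsilon^3},\qquad
\E\W_2^2(\hat\nu,\mu)\le C\epsilon+C\,\frac{h^2+H^4+\Lambda\sigma^2}{\epsilon^3}.
\]
In mode {\rm(II)}, the same bounds hold after the output is projected onto the centered ball of radius $r_*=(C_1(\Lambda+\epsilon^{-1}))^{1/2}$.
\end{thm}

\begin{proof}
For a given history $\bx$, the mean of $\hat u_s$ is $u_s=F*\varphi_s$, where
\[
F(z)=(1-\epsilon)\int\mathbf K(v)f_{n+1}(\bx+Hv,z)\dd v+\epsilon .
\]
This function satisfies the hypotheses of Lemma \ref{lem:quad}(b), uniformly in $\bx$. Because $F$ and its first two derivatives are bounded, Lemma \ref{lem:mono} also holds at $s=1$. For $b_s=\nabla\log u_s$, the bounds \eqref{eq:mono} and $\lambda_s\le Cs/\epsilon$ give
\begin{equation}\label{eq:b}
|b_s|^2+|\nabla b_s|\le C\ell(s),\qquad|\partial_sb_s|\le C\min\Big\{\frac1{\epsilon\sqrt s},\frac1{s\sqrt\epsilon}\Big\},\qquad\ell(s):=\min\Big\{\frac1\epsilon,\frac1{\epsilon^{1/3}s^{2/3}}\Big\}.
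\end{equation}
Let $\bar X$ be the chain \eqref{eq:euler} with drift $b$, and let $\bar\nu$ be its law at the $N$ dates. This chain is independent of the data.

\medskip\noindent
\textit{Step 1: Discretization error and kernel bias.} We show that
\begin{equation}\label{eq:chi}
\chi^2:=\int\frac{(\bar\nu-\mu^\epsilon)^2}{\mu^\epsilon}\le C\,\frac{h^2+H^4}{\epsilon^2},\qquad\E\max_k|\bar X_k|\le C .
\end{equation}
Fix $\bx$ and shift time to $[0,1]$. Let $P$ be the law of $\mathrm dX_t=b_{1-t}(X_t)\dd t+\mathrm dW_t$ with $X_0=x_n$. Its density with respect to Wiener measure started at $x_n$ is $F(X_1)/u_1(x_n)$. Given $X_1$, the process is thus a Brownian bridge.

Put $\underline t=h\lfloor t/h\rfloor$ and $\delta_t=b_{1-\underline t}(X_{\underline t})-b_{1-t}(X_t)$. By Girsanov's theorem, the interpolated Euler scheme has density $e^S$ with respect to $P$, where
\[
S=\int_0^1\delta_t\cdot\mathrm dW_t-\frac A2,\qquad A=\int_0^1|\delta_t|^2\dd t .
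\]
Consider the time step on which $1-\underline t=jh$. Let $\zeta_j$ be the maximum of $h^{-1/2}|W_t-W_{\underline t}|$ over this step. By \eqref{eq:b} and $h\le\epsilon$,
\[
|X_t-X_{\underline t}|\le C\sqrt h\,(1+\zeta_j),\qquad\int_{(j-1)h}^{jh}\sup_x|\partial_sb_s|\dd s\le\frac C{j\sqrt\epsilon}.
\]
Therefore
\[
A\le C\sum_{j=1}^m\Big(h^2\ell(jh)^2(1+\zeta_j^2)+\frac h{\epsilon j^2}\Big).
\]
Since $\ell$ is nonincreasing, $h\sum_j\ell(jh)^2\le\int_0^\infty\ell^2=4/\epsilon$. The $\zeta_j$ are uniformly sub-Gaussian, so Jensen's inequality gives $\E_Pe^{c\epsilon A/h}\le C$.

We now use the Burkholder--Davis--Gundy inequality and the bound $\E_Pe^{aS}\le(\E_Pe^{2a^2A})^{1/2}$ for $a>0$. For small $c_0$ they give
\begin{equation}\label{eq:S}
\|S\|^2_{L^{8N}(P)}\le Ch/\epsilon,\qquad\|e^S\|_{L^{4N}(P)}\le C .
\end{equation}

Let $w_n(y)=\E_P[e^S\mid X_1=y]$. The variable $S$ equals the exponent in the proof of Lemma \ref{lem:jensen} minus $\log(F(X_1)/u_1(x_n))$. Hence
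\[
\E_P[S\mid X_1=y]=-Q(y)+h\big(b_1(x_n)\cdot(y-x_n)-\tfrac12|b_1(x_n)|^2\big).
\]
By Lemma \ref{lem:quad}(b) and \eqref{eq:b}, this is at most $C\br{y-x_n}^3h/\epsilon$ in absolute value. Since $0\le e^S-1-S\le S^2(1+e^S)$,
\begin{equation}\label{eq:wn}
|w_n(y)-1|\le C\br{y-x_n}^3h/\epsilon+\E_P[S^2(1+e^S)\mid X_1=y].
\end{equation}

Taylor's formula and the symmetry of $K$ give $|F-f^\epsilon_{n+1}(\bx,\cdot)|\le CH^2$. Integrating against $\varphi_1(\cdot-x_n)$ gives $|u_1(x_n)-f_n^\epsilon(\bx)|\le CH^2$, where $f_0^\epsilon=1$. The ratio of the density of $X_1$ under $P$ to the conditional density of $\mu^\epsilon$ is therefore
\[
\Theta_n=\frac{F(y)/u_1(x_n)}{f_{n+1}^\epsilon(\bx,y)/f_n^\epsilon(\bx)},\qquad\text{and}\quad|\Theta_n-1|\le\frac{CH^2}\epsilon\le\frac12 .
\]
The moments of $\mu^\epsilon$ are bounded uniformly in $\epsilon$. Thus \eqref{eq:S} and \eqref{eq:wn} yield
\[
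\|\Theta_nw_n-1\|_{L^{2N}(\mu^\epsilon)}\le C(h+H^2)/\epsilon.
\]
We have $\bar\nu/\mu^\epsilon=\prod_{n<N}\Theta_nw_n$. Telescoping and H\"older's inequality give the first bound in \eqref{eq:chi}.

On $[0,N]$, the interpolated chain has density $\prod_{n<N}\Theta_ne^{S_n}$ with respect to the regularized bridge, where $S_n$ is the exponent on interval $n$. By \eqref{eq:S} and successive conditioning, this density is bounded in $L^2$. The regularized bridge has the bounded density $f_N^\epsilon$ with respect to Wiener measure. Cauchy--Schwarz gives the second bound in \eqref{eq:chi}.

\medskip\noindent
\textit{Step 2: Sampling error.}
As in \cite{Sun}, we compare the two chains by relative entropy along the chain that does not depend on the data. In mode (I), set $\hat u'=\hat u''=\hat u$. In every mode,
\[
|\hat\alpha_s-b_s|\le\epsilon^{-1}\big(|\nabla\hat u_s'-\nabla u_s|+|b_s|\,|\hat u_s''-u_s|\big).
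\]
Let $s=jh$ and fix $(\bx,x)$. Since $\mu_{n+1}\le L\br\cdot\gamma_{n+1}^2$,
\begin{align*}
\E|\hat u_s-u_s|^2+s\,\E|\nabla\hat u_s-\nabla u_s|^2&\le\frac C{Ms^{d/2}}\iint\prod_{i\le n}K_H(x_i-x_i')^2\,\varphi_s(z-x)\br{(\bx',z)}\dd\bx'\dd z\\
&\le C\sigma^2j^{-d/2}\br{(\bx,x)}.
\end{align*}
By \eqref{eq:b} and $h\le\epsilon$, we have $s|b_s|^2\le Cj^{1/3}$. As $d\ge1$, we obtain
\begin{equation}\label{eq:drift}
h\,\E|\hat\alpha_s(x;\bx)-b_s(x;\bx)|^2\le C\sigma^2\epsilon^{-2}j^{-7/6}\br{(\bx,x)}.
\end{equation}
Given the data, the relative entropy of the chain $\bar X$ with respect to $\hat X$ is the mean of $\frac h2\sum_k|\hat\alpha-b|^2$ along $\bar X$. It dominates the squared Hellinger distance $\mathcal H^2=\int(\sqrt{\hat\nu}-\sqrt{\bar\nu})^2$. By \eqref{eq:drift} and \eqref{eq:chi},
\begin{equation}\label{eq:hel}
\E\mathcal H^2\le C\sigma^2/\epsilon^2 .
\end{equation}

\medskip\noindent
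\textit{Step 3: Tails.} We claim that in modes (I) and (III), for large $C_1$,
\begin{equation}\label{eq:tail}
\E\int_{|x|>r_*}|x|^2\hat\nu\le C\sigma^2/\epsilon^3 .
\end{equation}
In mode (I), Lemma \ref{lem:tail} bounds the left side by $C/M\le C\sigma^2$.

In mode (III), \eqref{eq:b} gives $\max_k|\hat X_k|\le U_0+U$. Here $U_0=\max_{t\le N}|W_t|+C\epsilon^{-1/2}$, and $U$ is the sum $h\sum_k|\hat\alpha-b|$ along $\hat X$. Each drift estimate is independent of the state at which it is used, so \eqref{eq:drift} applies conditionally. By induction on $k$ it shows that $\E U^2<\infty$, and then
\[
\E U^2\le C\sigma^2\epsilon^{-2}\big(\epsilon^{-1/2}+(\E U^2)^{1/2}\big).
\]
Since $\sigma\le\epsilon$, it follows that $\E U^2\le C\sigma^2\epsilon^{-5/2}$. The left side of \eqref{eq:tail} is at most
\[
4N\,\E U^2+4N\,\E\big[U_0^2\,\mathbf 1_{\{2\sqrt N\,U_0>r_*\}}\big].
\]
The last term is at most $C/M$ for large $C_1$. This proves \eqref{eq:tail}.

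\medskip\noindent
\textit{Step 4: Transport.}
Split $\hat\nu=\nu^\circ+\nu^\bullet$ with $\nu^\circ=\min\{\hat\nu,4\bar\nu\}$. Where $\nu^\bullet>0$, we have $\hat\nu\le4(\sqrt{\hat\nu}-\sqrt{\bar\nu})^2$. So the mass $a$ of $\nu^\bullet$ is at most $4\mathcal H^2$.

On $\{\bar\nu>2\mu^\epsilon\}$, we have $|\nu^\circ-\mu^\epsilon|\le8|\bar\nu-\mu^\epsilon|$. On the complement, $|\nu^\circ-\bar\nu|\le3\sqrt{2\mu^\epsilon}\,|\sqrt{\hat\nu}-\sqrt{\bar\nu}|$. The probability density $\nu'=\nu^\circ+a\mu^\epsilon$ therefore satisfies
\[
\operatorname{Var}_{\mu^\epsilon}(\nu'/\mu^\epsilon)\le\int\frac{(\nu^\circ-\mu^\epsilon)^2}{\mu^\epsilon}\le C(\chi^2+\mathcal H^2).
\]
Since $\epsilon\le f_N^\epsilon\le C$, comparison with the Gaussian law $\gamma_N$ shows that $\mu^\epsilon$ has Poincar\'e constant at most $C/\epsilon$. By \eqref{eq:liu} and \eqref{eq:coup},
\[
\W_2^2(\nu',\mu^\epsilon)\le\frac C\epsilon(\chi^2+\mathcal H^2),\qquad\W_2^2(\hat\nu,\nu')\le Cr_*^2\mathcal H^2+2\int_{|x|>r_*}|x|^2\hat\nu .
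\]
Now \eqref{eq:chi}, \eqref{eq:hel} and \eqref{eq:tail} give the first assertion in modes (I) and (III). The second follows from $\W_2^2(\mu^\epsilon,\mu)\le C\epsilon$.

In mode (II), project all three measures onto the ball. This does not increase $\W_2(\nu',\mu^\epsilon)$. The projections of $\hat\nu$ and $\nu'$ are within squared distance $4r_*^2a$ of each other. The projection of $\mu^\epsilon$ is within squared distance $C/M$ of $\mu^\epsilon$. The same bounds follow without Step 3.
\end{proof}

\begin{rem}
Take $H\asymp h^{1/2}$ and $M\asymp h^{-D-2}$, the largest sample size prescribed in \cite{SSS}. For $h\le c\epsilon$, Theorem \ref{thm:w2} replaces the bound $e^{C\epsilon^{-4}}h+C\epsilon$ by $C\epsilon^{-3}h^2+C\epsilon$. The smaller sample size $M\asymp h^{-D/2-2}|\log h|$ already suffices.
\end{rem}

\section{Sharpness of the estimates}

\begin{example}[The rate in $M$ is minimax]
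Let $\mathcal C$ be the class of $C^2$ densities supported in $[-2,2]^D$ whose derivatives of order at most two are bounded by a fixed, sufficiently large constant. By \eqref{eq:gl}, the conditions on $\mu$ in both assumptions hold uniformly over $\mathcal C$. The classical hypercube argument shows that every estimator $\tilde\nu$ based on $M$ paths satisfies
\[
\sup_{\mu\in\mathcal C}\E\|\tilde\nu-\mu\|_{L^1}\ge cM^{-2/(D+4)}.
\]
Indeed, fix a smooth density $\mu_*$, supported in $[-2,2]^D$, that is a positive constant on $[0,1]^D$. Fix a nonzero $\psi\in C_c^\infty((0,1)^D)$ with zero integral. With $k=\lceil M^{1/(D+4)}\rceil$ and a small $a>0$, the densities
\[
\mu_*(x)+ak^{-2}\sum_{j\in\{0,\dots,k-1\}^D}\varsigma_j\,\psi(kx-j),\qquad\varsigma_j\in\{-1,1\},
\]
belong to $\mathcal C$. Changing one sign changes the density on one cube, by $cak^{-2-D}$ in $L^1$. The relative entropy between the two laws of the sample is at most $CMa^2k^{-4-D}\le Ca^2$. Assouad's lemma \cite[Section 2.7]{Tsy} gives a risk of at least $ck^{-2}$. Thus no generator improves the rate of Theorem \ref{thm:tv} over $\mathcal C$.
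\end{example}

\begin{example}[The order in $h$ is exact]
Take $N=d=1$, $\epsilon=0$ and $\mu=\mathcal N(0,a)$ with $a=1/4$. The exact drift at time $t$ is $(a-1)x/(1+(a-1)t)$. Its Euler scheme ends in a centered Gaussian law with variance
\[
h\sum_{k=1}^m\frac{a^2}{(1+(a-1)kh)^2}=a+\frac{1-a^2}2\,h+O(h^2).
\]
As $M\to\infty$, the law of large numbers and Scheff\'e's lemma show that $\hat\nu$ converges to this law in $L^1$. Hence $\lim_{M\to\infty}\E\|\hat\nu-\mu\|_{L^1}\ge ch$ for small $h$.
\end{example}

\begin{example}[First order in $\W_2$ can fail without regularization]
Take $N=2$, $d=1$, $\vartheta=1$, $\epsilon=0$ and $\mu(x_1,x_2)=\varphi_{1/2}(x_1)\psi(x_2)$. Here $\psi$ is a smooth density with mass $1/2$ on each of $[-2,-1]$ and $[3,4]$. With a bounded, compactly supported kernel, all hypotheses of Theorem \ref{thm:tv} hold.

The ratio $f_2(x_1,z)$ depends on $x_1$ only through the factor $e^{-x_1z}$. On the second interval we therefore have
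\[
\bar\rho(x_1,z)=\mu(x_1,z)k_H(z),\qquad k_H(z)=\int K(v)e^{-Hvz}\dd v=1+\frac{H^2z^2}2\int v^2K(v)\dd v+O(H^4).
\]
Since $k_H\ge1$, we have $Z\ge\mu_1$. The conditional law $\bar\rho/Z$ does not depend on $x_1$. For small $H$, it gives mass at least $1/2+cH^2$ to $\{x_2>0\}$. On the first interval there is no kernel bias.

In any coupling of $\hat\nu$ and $\mu$, the second coordinates have different signs with probability at least $|\hat\nu(x_2>0)-1/2|$. On that event they are at distance at least one. Applying \eqref{eq:cond} on both intervals gives
\[
\E\W_2^2(\hat\nu,\mu)\ge cH^2-C(h+\sigma).
\]
If $\sigma\le h$ and $H$ is a sufficiently large multiple of $\sqrt h$, the right side is at least $ch$. In this regime, \eqref{eq:w2u} is sharp up to the factor $\Lambda$.
\end{example}

\section{Conclusion and future work}
The SBTS generator converges with first order in total variation. It needs neither regularization nor fresh samples for this, and it attains the minimax rate for twice differentiable densities. For fixed $\epsilon>0$ it also has first order in $\W_2$, with a constant polynomial in $1/\epsilon$. This agrees with the order observed in \cite{SSS}.

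Several questions remain. We have not tracked the dependence of the constants on $d$ and $N$. We do not claim that the power $\epsilon^{-3}$, or the dependence of our Wasserstein bounds on $M$, is optimal. We also do not know whether the final projection is necessary when two separate samples are reused, as in mode (II).

\end{document}
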